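# A Short Proof of Local Convergence for a Wasserstein Gradient Flow Model of Two Political Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzetti, Hajar, and Dörfler describe two vote-seeking parties by coupled Wasserstein gradient flows, for a Gaussian public that is equally tolerant of both. Their main theorem states that solutions initially supported near the polarized equilibrium positions $\pm y^*$, or near the center when there are no such positions, converge to delta distributions. We give a short proof based on one sign condition: the candidate farthest from their party's equilibrium position moves toward it. The proof needs no linearization, no concavity, and no derivative of the Wasserstein distance. It also determines the admissible radii of the initial supports: exactly those below $y^*$ in the polarized regime, and all finite radii otherwise. The critical tolerance, at which convergence need not be exponential, is included.

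## I. Introduction

A political party gathers candidates with different views. In the model of Lanzetti, Hajar, and Dörfler [1], competition for votes can erase these differences. If the two parties start close enough to suitable equilibrium positions, each collapses to a single ideology. Yet no candidate in the model interacts directly with the other members of their party. What draws them together?

This paper gives an elementary answer, and with it a new proof of the convergence theorem [1, Theorem 4]. Among the candidates of both parties, consider one who is farthest from their party's equilibrium position. Within an explicit range, competition with every single opponent pushes this candidate back. The supports of the two ideological distributions therefore shrink to points.

### A. Related Literature

The voting rule is due to Yang, Abrams, Kernell, and Motter [2], who represent each party by one point. They compute the velocity of this point in closed form, and they find the polarized equilibria and the critical tolerance at which these disappear. Lemma 1 below is a rearrangement of their formula.

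The distributional model and its convergence theorem come from [1]. The proof there has three steps. It first infers local strong concavity of a potential from the stability of the point model. It then uses a cutoff function to confine the supports. Last, it differentiates the Wasserstein distance to the equilibrium and applies Gronwall's lemma. The argument is written for the polarized regime, and the remaining cases are left to analogy. We know of no other proof of the theorem.

More recently, Conger, Hoffmann, Mazumdar, and Ratliff [3] proved exponential convergence for general multispecies flows that remain in a set where the velocity field is strongly monotone. This corresponds to the third step above and takes the first two as hypotheses. Liu and Lin [4] extend the model to several parties with diffusion and electoral rules, and study the linear stability of a common centrist profile.

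Our tools are classical. We use the method of characteristics [5] and the first-contact argument for differential inequalities [6]. Following the most extreme agent is a familiar device in consensus theory [7]. For nonlocal transport equations with one species, local stability of delta distributions was studied by Fellner and Raoul [8] and by Geigant and Stoll [9]. Our addition is the sign inequality of Lemma 2, which lets a single comparison prove the whole theorem.

### B. Contributions

We make three contributions. First, we prove [1, Theorem 4] in full, under the same assumptions, without using any result of [1] or [2]. Second, the same proof replaces the unspecified radius in that theorem by its exact range. Third, the proof covers the critical tolerance, which belongs to the statement in [1] but is out of reach of strong concavity.

### C. Organization

Section II recalls the voting model and states the sign inequality. Section III recalls the distributional dynamics and states the convergence theorem. Section IV concludes. The appendix contains the proofs, followed by a supplementary result on the speed of convergence.

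## II. The Satisficing Model

We fix notation in Section II-A and examine the competition between two candidates in Section II-B.

### A. The Voting Rule of [2]

Ideologies are real numbers. The public's ideology $\rho$ is a centered Gaussian distribution with standard deviation $\sigma_0>0$. A voter at $x$ is satisfied with the position $y$ with probability $s(x-y)$, where $s(d)=e^{-d^2/(2\sigma^2)}$ and $\sigma>0$ is the tolerance. Voters satisfied with both parties split evenly. The positions $y_1,y_2$ thus earn the expected votes

$$
\tilde V_1(y_1,y_2)=\int_{\mathbb R}s(x-y_1)\Big(1-\tfrac12 s(x-y_2)\Big)\,\mathrm d\rho(x),
\qquad
\tilde V_2(y_1,y_2)=\tilde V_1(y_2,y_1).
$$

Each position moves along the gradient of its own votes, multiplied by a constant $k>0$.

It is convenient to reverse the ideological axis of party 2. Set

$$
U(y,z):=\tilde V_1(y,-z),\qquad F(y,z):=k\,\partial_yU(y,z).
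$$

Since $s$ and $\rho$ are even,

$$
\tilde V_1(y_1,y_2)=U(y_1,-y_2),\qquad \tilde V_2(y_1,y_2)=U(-y_2,y_1). \tag{1}
$$

In the coordinates $y_1$ and $-y_2$, both parties therefore obey the same rule: a candidate at $y$ who faces an opponent at $z$ has velocity $F(y,z)$.

### B. Theoretic Analysis

We use the positive constants

$$
b=\sigma^2+\sigma_0^2,\qquad c=\sigma^2+2\sigma_0^2,\qquad
\beta=\frac{c}{2\sigma^2b},\qquad \kappa=\frac{b^{3/2}}{2\sigma^2c^{1/2}} .
$$

The following condition defines the polarized regime.

**Assumption 1** (Low tolerance [1], [2]). The ratio $\sigma/\sigma_0$ is smaller than the unique positive root $\sigma_c\approx0.807$ of $3x^6+5x^4-3x^2-1$.

Since $4\sigma^4c-b^3=3\sigma^6+5\sigma^4\sigma_0^2-3\sigma^2\sigma_0^4-\sigma_0^6$, Assumption 1 is equivalent to $\kappa>1$. We define

$$
y^*:=\begin{cases}\sqrt{(\ln\kappa)/\beta}&\text{if }\kappa>1,\\ 0&\text{if }\kappa\le1.\end{cases} \tag{2}
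$$

For $\kappa>1$, the points $\pm y^*$ are the equilibrium positions in [1, Eq. (5)].

The velocity takes a compact form in terms of two weighted averages of $y$ and $z$.

**Lemma 1** (Velocity; cf. [2, Eq. (4)]). *All derivatives of $U$ are bounded, and*

$$
F(y,z)=Ce^{-y^2/(2b)}\big(\kappa\,p\,e^{-\beta q^2}-y\big),
\qquad p=\frac{by+\sigma_0^2z}{c},\quad q=\frac{\sigma_0^2y+bz}{c}, \tag{3}
$$

*where $C=k\sigma b^{-3/2}$.*

Because $b+\sigma_0^2=c$, both $p$ and $q$ are convex combinations of $y$ and $z$ with positive weights. This leads to the key inequality.

**Lemma 2** (Inward motion). *Let $y\ne y^*$ and $|z-y^*|\le|y-y^*|$. If Assumption 1 holds, suppose also that $|y-y^*|<y^*$. Then*

$$
\frac{F(y,z)}{y-y^*}<0 .
$$

That is, within this range, the one of two opposing candidates who is farther from $y^*$ moves toward $y^*$. The lemma makes no claim about the nearer one, and none is needed.

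## III. The Distributional Model

Section III-A describes the dynamics of [1], Section III-B states the theorem, and Section III-C compares the two proofs.

### A. The Gradient Flow of [1]

Party $i$ is now a measure $\mu_i$ in $\mathcal P_2(\mathbb R)$, the space of probability measures with finite second moment, equipped with the quadratic Wasserstein distance $W$. Its expected votes are

$$
V_i(\mu_1,\mu_2)=\iint\tilde V_i(y_1,y_2)\,\mathrm d\mu_1(y_1)\,\mathrm d\mu_2(y_2).
$$

The Wasserstein gradient of a functional $V$ at $\mu$ is the function $\nabla_\mu V\in L^2(\mu)$ such that

$$
V(\nu)-V(\mu)=\int\nabla_\mu V(x)\,(y-x)\,\mathrm d\gamma(x,y)+o\big(W(\mu,\nu)\big)
$$

for optimal transport plans $\gamma$ from $\mu$ to $\nu$. The gradient flow is the pair of continuity equations

$$
\partial_t\mu_i+\partial_y\big(k\,\nabla_{\mu_i}V_i(\mu_1,\mu_2)\,\mu_i\big)=0,
\qquad \mu_i(0)=\mu_{i,0},\qquad i=1,2, \tag{4}
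$$

understood in the sense of distributions. *Weak convergence in $\mathcal P_2(\mathbb R)$* means convergence of the integrals of all continuous functions of at most quadratic growth.

### B. Theoretic Analysis

We keep the standing assumption of [1].

**Assumption 2** (Solution). The curves $\mu_1,\mu_2:[0,\infty)\to\mathcal P_2(\mathbb R)$ are locally absolutely continuous and solve (4).

Let $\nu_1(t):=\mu_1(t)$, and let $\nu_2(t)$ be the image of $\mu_2(t)$ under $y\mapsto-y$. We write $j=3-i$ for the opponent of party $i$. The flow can be followed one candidate at a time.

**Lemma 3** (Trajectories). *Under Assumption 2, there are continuous maps $X_1,X_2:[0,\infty)\times\mathbb R\to\mathbb R$, continuously differentiable in time, such that $\nu_i(t)$ is the image of $\nu_i(0)$ under $X_i(t,\cdot)$ and*

$$
\partial_tX_i(t,x)=\int_{\mathbb R}F\big(X_i(t,x),z\big)\,\mathrm d\nu_j(t)(z),\qquad X_i(0,x)=x. \tag{5}
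$$

Applying Lemma 2 to the outermost trajectory gives the main result.

**Theorem 4** (Convergence). *Let Assumption 2 hold.*

*(i) Suppose that Assumption 1 holds, and let $0<\varepsilon<y^*$. If $\mu_{1,0}$ is supported on $y^*+[-\varepsilon,\varepsilon]$ and $\mu_{2,0}$ on $-y^*+[-\varepsilon,\varepsilon]$, then $\mu_1(t)\to\delta_{y^*}$ and $\mu_2(t)\to\delta_{-y^*}$. The same holds with the parties exchanged.*

*(ii) Suppose that Assumption 1 fails, and let $\varepsilon>0$ be arbitrary. If $\mu_{1,0}$ and $\mu_{2,0}$ are supported on $[-\varepsilon,\varepsilon]$, then $\mu_1(t)\to\delta_0$ and $\mu_2(t)\to\delta_0$.*

*In each case, the convergence as $t\to\infty$ holds weakly in $\mathcal P_2(\mathbb R)$. Moreover, the largest distance from a point of the support of $\mu_i(t)$ to its limit position tends to zero.*

This contains [1, Theorem 4], which asserts the weak convergence for some $\varepsilon>0$.

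*Remark.* The range of $\varepsilon$ in (i) cannot be enlarged. For $\varepsilon\ge y^*$, both intervals contain $0$, and $\mu_1=\mu_2=\delta_0$ is a stationary solution because $F(0,0)=0$.

### C. Discussion

We add three comments. First, confinement and convergence, which are separate steps in [1], come here from one comparison. The stability theory of the point model, the potential, the cutoff function, and the differentiation formula for $W$ all drop out. Beyond calculus, we use only the fact that a linear continuity equation with a Lipschitz field is solved by its flow.

Second, case (ii) includes the threshold $\sigma/\sigma_0=\sigma_c$. There, (3) gives $F(y,y)=-C\beta y^3+O(y^5)$, so the quadratic estimate [1, Eq. (9)] has no analogue. Lemma 2 asks only for a sign and is unaffected.

Third, as in [1], the hypotheses concern supports. We do not determine the whole basin of attraction, nor do we prove asymptotic stability under all perturbations that are small in $W$.

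## IV. Conclusion

We derived the convergence theorem of [1] from the inward motion of the outermost candidate. Under Assumption 1, the argument covers all initial distributions compactly supported in $(0,2y^*)$ for one party and in $(-2y^*,0)$ for the other. Otherwise, it covers all compactly supported initial distributions. Our sign inequality relies on a Gaussian public and a common tolerance. Finding its counterpart for other publics, unequal tolerances, or more parties is a natural next step.

## Appendix

### A. Proofs

**Proof of Lemma 1.** For $w\in\mathbb R$ and $\tau>0$, completing the square gives

$$
\int_{\mathbb R}e^{-(x-w)^2/(2\tau)}\,\mathrm d\rho(x)=\sqrt{\frac{\tau}{\tau+\sigma_0^2}}\;e^{-w^2/(2(\tau+\sigma_0^2))}.
$$

Together with $(x-y)^2+(x+z)^2=2\big(x-\frac{y-z}{2}\big)^2+\frac{(y+z)^2}{2}$, this yields

$$
U(y,z)=\frac{\sigma}{\sqrt b}\,e^{-y^2/(2b)}-\frac{\sigma}{2\sqrt c}\,e^{-Q},
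\qquad Q=\frac{(y+z)^2}{4\sigma^2}+\frac{(y-z)^2}{4c}.
$$

Both terms are Gaussians, so their derivatives are bounded. Using $b^2-\sigma_0^4=\sigma^2c$, we find

$$
Q=\frac{by^2+2\sigma_0^2yz+bz^2}{2\sigma^2c}=\frac{y^2}{2b}+\beta q^2,
\qquad \partial_yQ=\frac{p}{\sigma^2}.
$$

Differentiating $U$ in $y$ now gives (3). ∎

**Proof of Lemma 2.** By (3), $F$ has the sign of $\kappa pe^{-\beta q^2}-y$.

*Case $\kappa\le1$.* Here $y^*=0$ and $|z|\le|y|$. If $z\ne y$, then $|p|<|y|$. If $z=y$, then $p=q=y\ne0$. Either way $|\kappa pe^{-\beta q^2}|<|y|$, so $F$ has the sign of $-y$.

*Case $\kappa>1$.* Here $y,z,p,q\in(0,2y^*)$ and $\ln\kappa=\beta(y^*)^2$. Taking logarithms, we see that $F$ has the sign opposite to that of

$$
H:=\ln y-\ln p+\beta\big(q^2-(y^*)^2\big)=\frac{y-p}{\xi}+B\,(q-y^*),
$$

where $\xi\in(0,2y^*)$ comes from the mean value theorem and $B:=\beta(q+y^*)\in(0,3\beta y^*)$. Substituting

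$$
y-p=\frac{\sigma_0^2}{c}(y-z),\qquad 2(q-y^*)=(y+z-2y^*)-\frac{\sigma^2}{c}(y-z),
$$

and setting $w:=(z-y^*)/(y-y^*)\in[-1,1]$, we obtain

$$
\frac{H}{y-y^*}=\frac{1-w}{2}\,A+\frac{1+w}{2}\,B,
\qquad A:=\frac{2\sigma_0^2-\sigma^2B\xi}{c\,\xi}. \tag{6}
$$

This is a convex combination and $B>0$, so it suffices to show that $A>0$. Put $u=\sigma_0^2/\sigma^2$. From $b<c$ and $1+x\le e^x$,

$$
\kappa<\frac{1+u}{2}<\frac53\cdot\frac{1+u}{3}\le e^{2/3}\,e^{(u-2)/3}=e^{u/3}.
$$

Hence $B\xi<6\beta(y^*)^2=6\ln\kappa<2\sigma_0^2/\sigma^2$, which means $A>0$. ∎

**Proof of Lemma 3.** For fixed $\mu_2$, we have $V_1=\int\phi\,\mathrm d\mu_1$ with $\phi(y)=\int\tilde V_1(y,y_2)\,\mathrm d\mu_2(y_2)$. By Lemma 1, we may differentiate under the integral, and $\phi'$ and $\phi''$ are bounded. Integrating $\phi(y)-\phi(x)=\phi'(x)(y-x)+O(|y-x|^2)$ against an optimal plan shows that $\nabla_{\mu_1}V_1=\phi'$. The same applies to party 2. By (1), the system (4) therefore becomes

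$$
\partial_t\nu_i+\partial_y(v_i\nu_i)=0,\qquad v_i(t,y):=\int_{\mathbb R}F(y,z)\,\mathrm d\nu_j(t)(z).
$$

We now apply the method of characteristics, in the following special case of [5, Proposition 8.1.8].

> Let $v:[0,\infty)\times\mathbb R\to\mathbb R$ be bounded, continuous, and Lipschitz in space uniformly in time. Let $X$ be its flow, defined by $\partial_tX=v(t,X)$ and $X(0,x)=x$. If a narrowly continuous curve of probability measures $\nu(t)$ solves $\partial_t\nu+\partial_y(v\nu)=0$ in the sense of distributions, then $\nu(t)$ is the image of $\nu(0)$ under $X(t,\cdot)$.

The curves $\nu_i$ are narrowly continuous by Assumption 2, and $F$ is bounded and Lipschitz by Lemma 1. So each $v_i$ meets these hypotheses. Its flow $X_i$ has the stated regularity by the Cauchy–Lipschitz theorem. ∎

**Proof of Theorem 4.** Exchanging the parties preserves (4). By the convention (2), we may thus assume in all cases that $\nu_1(0)$ and $\nu_2(0)$ are supported on $I:=y^*+[-\varepsilon,\varepsilon]$. The function

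$$
D(t):=\max_{i\in\{1,2\},\ x\in I}|X_i(t,x)-y^*|
$$

is continuous, and by Lemma 3 both $\nu_i(t)$ are supported within distance $D(t)$ of $y^*$. We show that $D(t)\to0$.

Choose $R>\varepsilon$, with $R<y^*$ if Assumption 1 holds, and fix $\eta\in(0,R)$. By Lemma 2 and compactness, there is $\lambda>0$ such that

$$
\frac{F(y,z)}{y-y^*}<-\lambda
\quad\text{whenever}\quad
\eta\le|y-y^*|\le R\ \text{ and }\ |z-y^*|\le|y-y^*|. \tag{7}
$$

Let $r(t):=\eta+(R-\eta)e^{-\lambda t}$, so that $\eta<r\le R$ and $\dot r\ge-\lambda r$. We claim that $D(t)<r(t)$ for all $t\ge0$.

The claim holds at $t=0$. If it fails later, let $t_0>0$ be the first time with $D(t_0)=r(t_0)$, and let $y(t)=X_i(t,x)$ attain the maximum at $t_0$. Then (7) applies to $(y(t_0),z)$ for every $z$ in the support of $\nu_j(t_0)$. By (5),

$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=t_0}|y(t)-y^*|
=r(t_0)\int_{\mathbb R}\frac{F(y(t_0),z)}{y(t_0)-y^*}\,\mathrm d\nu_j(t_0)(z)
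<-\lambda r(t_0)\le\dot r(t_0).
$$

But $|y(t)-y^*|-r(t)$ is negative before $t_0$ and zero at $t_0$, so its derivative at $t_0$ is nonnegative. This contradiction proves the claim.

Thus $\limsup_{t\to\infty}D(t)\le\eta$. Since $\eta$ was arbitrary, $D(t)\to0$. Finally, for every continuous $f$,

$$
\Big|\int_{\mathbb R}f\,\mathrm d\nu_i(t)-f(y^*)\Big|\le\max_{|y-y^*|\le D(t)}|f(y)-f(y^*)|\longrightarrow0 .
$$

Reflecting $\nu_2$ back gives $\mu_1(t)\to\delta_{y^*}$ and $\mu_2(t)\to\delta_{-y^*}$. ∎

### B. Additional Result: Speed of Convergence

The theorem in [1] states no rate, but its proof yields an exponential one in the polarized regime. Our argument recovers this as well. Nothing below is needed for Theorem 4.

**Proposition 5** (Rates). *In the setting of Theorem 4, let $D$ and $R$ be as in its proof. If $\sigma/\sigma_0\ne\sigma_c$, then $D(t)\le Re^{-\lambda t}$ for some $\lambda>0$. If $\sigma/\sigma_0=\sigma_c$, then for every $\varepsilon>0$ there is a solution starting from $(\delta_\varepsilon,\delta_{-\varepsilon})$ with $W(\mu_i(t),\delta_0)\ge(\varepsilon^{-2}+2C\beta t)^{-1/2}$.*

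**Proof.** For $\kappa\neq1$, it suffices to show that (7) holds with one $\lambda$ on the whole range $0<|y-y^*|\le R$. The comparison then applies with $\eta=0$.

If $\kappa<1$, then (3) and $|p|\le|y|$ give $F(y,z)/y\le-C(1-\kappa)e^{-R^2/(2b)}$.

If $\kappa>1$, the proof of Lemma 2 gives

$$
B>\beta y^*,\qquad A>\frac{\sigma_0^2-3\sigma^2\ln\kappa}{c\,y^*}>0 .
$$

By (6), $H/(y-y^*)$ has a positive lower bound. Moreover, by (3),

$$
F(y,z)=-H\cdot C\,y\,e^{-y^2/(2b)}\int_0^1e^{-\theta H}\,\mathrm d\theta .
$$

The factor multiplying $-H$ is positive and continuous on the compact square $[y^*-R,y^*+R]^2$. It therefore has a positive lower bound too, which proves the first statement.

If $\kappa=1$, let $\dot y=F(y,y)$ with $y(0)=\varepsilon$. Then $(\delta_{y(t)},\delta_{-y(t)})$ solves (4), and $y(t)>0$ because $0$ is an equilibrium of this Lipschitz equation. By (3),

$$
\dot y=-Cye^{-y^2/(2b)}\big(1-e^{-\beta y^2}\big)\ge-C\beta y^3 .
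$$

Hence $\frac{\mathrm d}{\mathrm dt}y^{-2}\le2C\beta$, and integration gives the second statement. ∎
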